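\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\sqn}[1]{\|#1\|^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PAGE}{\textsf{PAGE}}

\title{A Short Proof of the Linear Convergence of PAGE\\
for Weakly Convex Finite-Sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic algorithm PAGE minimizes an average of $L$-smooth functions. Condat and Richt\'arik showed that, under the Polyak--{\L}ojasiewicz condition, its linear rate improves when these functions are $\tau$-weakly convex with $\tau$ small. We give a short, self-contained proof of their theorem, with the same stepsizes, Lyapunov function and rate. The proof follows a single quadratic form, which controls both the update of the gradient estimate and the descent step. Their sublinear theorem follows from the same two inequalities.
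\end{abstract}

\section{Introduction}

Fitting a model to $n$ data points commonly leads to a problem of the form
\begin{equation*}
\min_{x\in\mathcal{X}}\ f(x)\coloneqq\frac1n\sum_{i=1}^n f_i(x),
\end{equation*}
where $\mathcal{X}$ is a real Hilbert space of finite dimension. A full gradient costs $n$ component gradients, so for large $n$ one wants methods that rarely compute it.

The following hypotheses hold throughout, with $L>0$ and $0\le\tau\le L$.
\begin{itemize}
\item Each $f_i$ is $L$-smooth: it is differentiable, with an $L$-Lipschitz gradient.
\item Each $f_i$ is $\tau$-weakly convex: $f_i+\frac\tau2\sqn{\cdot}$ is convex.
\item The infimum $f^\star$ of $f$ is finite.
\end{itemize}
The average $f$ is then $L$-smooth. Integrating its gradient along a segment gives the usual bound
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\sqn{y-x},
\end{equation}
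and the choice $y=x-\frac1L\nabla f(x)$ gives
\begin{equation}\label{eq:gap}
f(x)-f^\star\ge\tfrac1{2L}\sqn{\nabla f(x)}.
\end{equation}
For linear convergence, we also ask that $f$ satisfy the Polyak--{\L}ojasiewicz (P{\L}) inequality \cite{KNS} for some $\mu>0$:
\begin{equation}\label{eq:PL}
\sqn{\nabla f(x)}\ge2\mu\big(f(x)-f^\star\big)\quad\text{for all }x\in\mathcal{X}.
\end{equation}
We then write $\kappa\coloneqq L/\mu$.

\begin{algorithm}[t]
\caption{\PAGE}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} arbitrary $x^0,g^0\in\mathcal{X}$, $\gamma>0$, $p\in(0,1]$
\FOR{$t=0,1,\ldots$}
\STATE $x^{t+1}\coloneqq x^t-\gamma g^t$
\STATE with probability $p$ (refresh): $g^{t+1}\coloneqq\nabla f(x^{t+1})$
\STATE otherwise: $g^{t+1}\coloneqq g^t+\nabla f_i(x^{t+1})-\nabla f_i(x^t)$, with $i$ uniform in $\{1,\ldots,n\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is \PAGE{} \cite{PAGE}, also known as loopless SARAH \cite{L2S}. All its random draws are independent. An iteration uses $pn+2(1-p)$ component gradients in expectation, which is at most $3$ for $p=\frac1n$.

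The contribution of this paper is a simpler proof of the main theorem of Condat and Richt\'arik \cite{CR}, restated below as Theorem~\ref{th:lin}. The theorem and its Lyapunov function are theirs. The proof consists of an eigenvalue bound, one mean--variance decomposition and the inequality \eqref{eq:smooth}. It invokes no result beyond calculus, linear algebra and elementary probability.

\subsection{Existing Results}\label{sec:existing}

For general smooth components ($\tau=L$), Li et al.~\cite{PAGE} obtained the complexity $\mathcal{O}\big((n+\sqrt n\,\kappa)\log\epsilon^{-1}\big)$ under \eqref{eq:PL}. They add a descent inequality to one recursion, for the error $\sqn{g^t-\nabla f(x^t)}$. Short accounts of this method appear in \cite{Li,Lodhi}, and we follow its two-step plan. These analyses do not exploit a small $\tau$.

For convex components ($\tau=0$), Nguyen et al.~\cite[Lemmas 2 and 3]{SARAH} proved that, starting from $g^0=\nabla f(x^0)$ and without refreshes,
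\begin{equation}\label{eq:sarah}
\E\sqn{g^t-\nabla f(x^t)}\le\frac{\gamma L}{2-\gamma L}\big(\sqn{g^0}-\E\sqn{g^t}\big)
\end{equation}
whenever $\gamma<2/L$; see also the exposition \cite{FL}. From this estimate, Li, Ma and Giannakis \cite{L2S} derived sublinear rates for Algorithm~\ref{alg}, and linear rates for a modified algorithm under strong convexity.

Condat and Richt\'arik \cite{CR} cover every $\tau\in[0,L]$, and theirs is the only earlier proof of Theorem~\ref{th:lin} that we know. It derives separate recursions for $\sqn{g^t-\nabla f(x^t)}$ and $\sqn{g^t}$. After an application of the Baillon--Haddad theorem, both contain the inner product
\begin{equation}\label{eq:ip}
\langle\nabla f(x^{t+1})-\nabla f(x^t),x^{t+1}-x^t\rangle.
\end{equation}
The recursions are added to a descent inequality with undetermined weights, and the weights are then solved for so that \eqref{eq:ip} cancels. The argument also quotes two auxiliary lemmas and a supermartingale convergence theorem.

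\section{Convergence Results}

Given the stepsize $\gamma$, set
\begin{equation*}
b\coloneqq\frac{\gamma(L-\tau)}2,\qquad a\coloneqq1-b,\qquad q\coloneqq\frac{1-p}p.
\end{equation*}
The Lyapunov function of \cite{CR} is
\begin{equation}\label{eq:Psi}
\Psi^t\coloneqq f(x^t)-f^\star-b\gamma\sqn{\nabla f(x^t)}
+\frac{a\gamma}p\sqn{g^t-\nabla f(x^t)}+\frac{b\gamma}p\sqn{g^t}.
\end{equation}
We treat its last two terms as one quadratic form. Because $a+b=1$, completing the square gives
\begin{equation}\label{eq:Q}
Q(u,v)\coloneqq a\sqn{u-v}+b\sqn u
=\sqn u-2a\langle u,v\rangle+a\sqn v
=\sqn{u-av}+ab\sqn v .
\end{equation}
Thus $\Psi^t=U^t+\frac\gamma pV^t$, where
\begin{equation*}
U^t\coloneqq f(x^t)-f^\star-b\gamma\sqn{\nabla f(x^t)},\qquad
V^t\coloneqq Q\big(g^t,\nabla f(x^t)\big).
\end{equation*}

This form fits the algorithm for a geometric reason. For twice continuously differentiable components, an update without refresh multiplies the estimate $g$ by a symmetric operator with eigenvalues in $[1-\gamma L,1+\gamma\tau]$. \emph{The midpoint of this interval is $a$.} The new estimate therefore lies in a ball centered at $ag$, and by \eqref{eq:Q} such balls are exactly the sublevel sets of $Q(\cdot,g)$. This yields the following lemma.

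\begin{lemma}\label{lem}
Let $h:\mathcal{X}\to\mathbb{R}$ be $L$-smooth and $\tau$-weakly convex. For all $x,g\in\mathcal{X}$, the vector $\hat g\coloneqq g+\nabla h(x-\gamma g)-\nabla h(x)$ satisfies
\begin{equation*}
Q(\hat g,g)\le(b+\gamma^2L\tau)\sqn g.
\end{equation*}
\end{lemma}

Once expanded, this inequality is equivalent to the cocoercivity-type lemma of \cite{CR}. We prove it from scratch by centering the Hessian, as Bauschke and Combettes \cite[Theorem 3.3]{BC} do for convex functions, following Dunn \cite{Dunn}.

The simplification comes from using the lemma unexpanded. The quantity $Q(\hat g,g)$ is precisely what a variance bound produces, so a recursion for $V^t$ follows in one line, \eqref{eq:est} below. No recursion for $\sqn{g^t}$ is needed, the inner product \eqref{eq:ip} never appears, and there are no weights to solve for. Our recursion is a one-step, weakly convex version of \eqref{eq:sarah}, which in the present notation reads $\E V^t\le V^0$.

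\begin{theorem}[linear convergence \cite{CR}]\label{th:lin}
Assume \eqref{eq:PL}, and run \PAGE{} with
\begin{equation}\label{eq:step}
\gamma\le\frac1{L\Big(1+\sqrt{\frac{4\tau}{L+\tau}}\sqrt{\frac{1-p}p}\Big)},
\end{equation}
the inequality being strict if $\tau=0$. Then $a\in(\frac12,1]$, $b\in[0,\frac12)$ and $b\gamma<\frac1{2L}$. For all $t\ge0$, we have $\Psi^t\ge0$ and
\begin{equation*}
\E\Psi^t\le\rho^t\Psi^0,\qquad
\rho\coloneqq\max\Big(1-(1-2b)\gamma\mu,\ 1-p\Big(1-\frac1{2a}\Big)\Big)<1.
\end{equation*}
Moreover, $\Psi^t\to0$ with probability one.
\end{theorem}

\begin{corollary}[complexity \cite{CR}]
Assume \eqref{eq:PL}, fix $\eta\in(0,1)$, and let $\gamma$ be $\eta$ times the bound in \eqref{eq:step}. Then $\E\Psi^t\le\epsilon$ after
\begin{equation*}
\mathcal{O}\Big(\Big(\kappa+\kappa\sqrt{\frac\tau{Lp}}+\frac1p\Big)\log\frac{\Psi^0}\epsilon\Big)
\end{equation*}
iterations. For $p=\frac1n$, these use $\mathcal{O}\big((\kappa+\kappa\sqrt{\tau n/L}+n)\log(\Psi^0/\epsilon)\big)$ component gradients in expectation.
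\end{corollary}

Indeed, $1-\rho=(1-2b)\min(\gamma\mu,\frac p{2a})\ge(1-\eta)\min(\gamma\mu,\frac p2)$, and $\frac1{\gamma\mu}\le\frac\kappa\eta\big(1+2\sqrt{\tau/(Lp)}\big)$.

A matching lower bound for $\tau=0$ is also stated in \cite{CR}. That is a separate claim, which we neither use nor reprove. It appears to fail for $n=1$: the P{\L} inequality implies quadratic growth \cite{KNS}, and on a smooth convex function with quadratic growth the restarted fast gradient method needs only $\mathcal{O}(\sqrt\kappa\log\epsilon^{-1})$ gradients \cite[Section 5.2.2]{NNG}.

The second convergence theorem of \cite{CR} does not assume \eqref{eq:PL}. It requires only a change of weight in our argument.

\begin{theorem}[sublinear convergence \cite{CR}]\label{th:sub}
Run \PAGE{} with
\begin{equation*}
\gamma\le\frac1{L\Big(1+\sqrt{\frac{2\tau}{L+\tau}}\sqrt{\frac{1-p}p}\Big)},
\end{equation*}
the inequality being strict if $\tau=0$. Let $\Phi^t$ be \eqref{eq:Psi} with the weights $(a,b)$ replaced by
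$\big(\frac12,\frac b{2a}\big)=\big(\frac12,\frac{\gamma(L-\tau)}{4-2\gamma(L-\tau)}\big)$.
If $T\ge0$ and $\tilde x^T$ is drawn uniformly from $x^0,\ldots,x^T$, then
\begin{equation*}
\E\sqn{\nabla f(\tilde x^T)}\le\frac{2\Phi^0}{(T+1)\big(\gamma-\gamma^2(L-\tau)\big)}.
\end{equation*}
Moreover, $\nabla f(x^t)\to0$ with probability one.
\end{theorem}

\section{Conclusion}

The analysis of \PAGE{} for weakly convex components can be as short as the classical one for $\tau=L$. It suffices to replace the squared error $\sqn{g-\nabla f(x)}$ by $Q(g,\nabla f(x))$, both in the recursion for the estimate and in the descent inequality. This recovers the two convergence theorems of Condat and Richt\'arik with all their constants. It also identifies their weight $a$ as the center of the spectral interval of a gradient step.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem}}

If $h$ is $C^2$, its Hessian has eigenvalues in $[-\tau,L]$, and
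\begin{equation*}
\hat g=Mg,\qquad M\coloneqq\mathrm{Id}-\gamma\int_0^1\nabla^2h(x-s\gamma g)\,ds.
\end{equation*}
The symmetric operator $M$ has eigenvalues in $[1-\gamma L,1+\gamma\tau]=[a-r,a+r]$, where $r\coloneqq\gamma(L+\tau)/2$. Hence $\|\hat g-ag\|\le r\|g\|$. Since $r^2-b^2=\gamma^2L\tau$, the last expression in \eqref{eq:Q} gives
\begin{equation*}
Q(\hat g,g)\le(r^2+ab)\sqn g=(b+\gamma^2L\tau)\sqn g.
\end{equation*}
In general, let $h_k$ be the convolution of $h$ with a smooth probability density supported in the ball of radius $1/k$ around $0$. Then $h_k$ is $C^\infty$. As an average of translates of $h$, it is $L$-smooth and $\tau$-weakly convex, and $\|\nabla h_k-\nabla h\|\le L/k$ everywhere. Apply the inequality to $h_k$ and let $k\to\infty$.\qed

\subsection{Proof of Theorem~\ref{th:lin}}\label{sec:prooflin}

As $L+\tau\le2L$, condition \eqref{eq:step} implies $0\le\gamma\sqrt{2qL\tau}\le1-\gamma L\le1$. Squaring gives
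\begin{equation}\label{eq:slack}
2q\gamma^2L\tau\le(1-\gamma L)^2\le1-\gamma L.
\end{equation}
Since $\gamma L\le1$, strictly if $\tau=0$, we have $0\le b<\frac12<a\le1$. Hence $b\gamma<\frac1{2L}$ and $0<\rho<1$. In particular $V^t\ge0$, and $U^t\ge0$ by \eqref{eq:gap}.

Fix $t$, write $(x,g,x^+)\coloneqq(x^t,g^t,x^{t+1})$, and let $\E_t$ be the expectation over the draws of iteration $t$, given the past. All expectations below are finite sums.

\medskip\noindent\textbf{The estimate.}
Let $\hat g\coloneqq g+\nabla f_i(x^+)-\nabla f_i(x)$, with $i$ uniform. The vector $\hat g-\nabla f(x^+)$ has mean $g-\nabla f(x)$ and the same variance as $\hat g-g$, so
\begin{equation*}
\E_t\sqn{\hat g-\nabla f(x^+)}\le\sqn{g-\nabla f(x)}+\E_t\sqn{\hat g-g}.
\end{equation*}
Multiply by $a$, add $b\,\E_t\sqn{\hat g}$, and apply Lemma~\ref{lem} to each $f_i$:
\begin{equation}\label{eq:est}
\E_tQ\big(\hat g,\nabla f(x^+)\big)
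\le a\sqn{g-\nabla f(x)}+\E_tQ(\hat g,g)
\le V^t+\gamma^2L\tau\sqn g.
\end{equation}

\noindent\textbf{The objective.}
By \eqref{eq:Q}, $2a\langle g,\nabla f(x)\rangle=\sqn g+a\sqn{\nabla f(x)}-V^t$. Substituting this in \eqref{eq:smooth} with $y=x-\gamma g$ gives
\begin{equation}\label{eq:desc}
f(x^+)\le f(x)-\frac\gamma2\sqn{\nabla f(x)}+\frac\gamma{2a}V^t
-\frac\gamma2\Big(\frac1a-\gamma L\Big)\sqn g.
\end{equation}

\noindent\textbf{The contraction.}
A refresh has probability $p$ and gives $V^{t+1}=b\sqn{\nabla f(x^+)}$, so its contribution to $\frac\gamma p\E_tV^{t+1}$ cancels the last term of $U^{t+1}$. Therefore
\begin{align*}
\E_t\Psi^{t+1}
&=f(x^+)-f^\star+\gamma q\,\E_tQ\big(\hat g,\nabla f(x^+)\big)\\
&\le f(x)-f^\star-\frac\gamma2\sqn{\nabla f(x)}+\gamma\Big(q+\frac1{2a}\Big)V^t\\
&=U^t-\frac{(1-2b)\gamma}2\sqn{\nabla f(x)}+\Big(1-p+\frac p{2a}\Big)\frac\gamma pV^t.
\end{align*}
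The inequality is \eqref{eq:desc} plus $\gamma q$ times \eqref{eq:est}. The term in $\sqn g$ has been dropped because its coefficient, $-\frac\gamma2\big(\frac1a-\gamma L-2q\gamma^2L\tau\big)$, is nonpositive by \eqref{eq:slack} and $a\le1$.

Finally, \eqref{eq:PL} gives $\sqn{\nabla f(x)}\ge2\mu(f(x)-f^\star)\ge2\mu U^t$. As $U^t,V^t\ge0$, we obtain $\E_t\Psi^{t+1}\le\rho\Psi^t$, and $\E\Psi^t\le\rho^t\Psi^0$ by induction. It follows that $\E\sum_t\Psi^t<\infty$. With probability one the series is thus finite, and $\Psi^t\to0$.\qed

\subsection{Proof of Theorem~\ref{th:sub}}

The computation that opens Section~\ref{sec:prooflin} now gives $q\gamma^2L\tau\le1-\gamma L$, and again $0\le b<\frac12<a\le1$. We have
\begin{equation*}
\Phi^t=f(x^t)-f^\star-\frac{b\gamma}{2a}\sqn{\nabla f(x^t)}+\frac\gamma{2ap}V^t,
\end{equation*}
which is nonnegative by \eqref{eq:gap}, since $\frac{b\gamma}{2a}<\frac1{2L}$. Inequalities \eqref{eq:est} and \eqref{eq:desc} still hold, because their only requirement on $\gamma$ is $a>0$. The contribution of a refresh cancels as before, and $1+q=\frac1p$, so
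\begin{align*}
\E_t\Phi^{t+1}
&=f(x^+)-f^\star+\frac{\gamma q}{2a}\E_tQ\big(\hat g,\nabla f(x^+)\big)\\
&\le\Phi^t-\frac\gamma2\Big(1-\frac ba\Big)\sqn{\nabla f(x)}
-\frac\gamma{2a}\big(1-a\gamma L-q\gamma^2L\tau\big)\sqn g .
\end{align*}
The last parenthesis is nonnegative, and $1-\frac ba=\frac{1-2b}a\ge1-\gamma(L-\tau)>0$. Taking expectations and summing over $t$ yields
\begin{equation*}
\E\sum_{t=0}^\infty\sqn{\nabla f(x^t)}\le\frac{2\Phi^0}{\gamma-\gamma^2(L-\tau)}.
\end{equation*}
Keeping the first $T+1$ terms gives the bound for $\tilde x^T$. The series is also finite with probability one, so its terms tend to $0$.\qed

\end{document}
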